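\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{natbib,times,amsmath,amssymb,amsthm}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\fim}{\mathcal{I}}
\newcommand{\est}[1]{\hat{\mathcal{I}}_{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\top}

\title{On the Least Variance of Positive Semidefinite\\Fisher Information Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information matrix (FIM) of a neural network is commonly estimated from derivatives of the log-likelihood at sampled labels. Soen and Sun computed the variance of two unbiased estimators of this kind. The gradient outer product is always positive semidefinite (p.s.d.), while the negative Hessian can be more accurate but indefinite. We determine how far these variances can be lowered. Suppose that an estimator built from sampled derivatives, of any finite order, is unbiased and p.s.d.\ on all networks. Then at every network and every sample size, its variance is at least $(\rho-1)/(\rho+1)$ times that of the outer product, where $\rho$ is the effective rank of the FIM. We give the optimal constant at each network in closed form and attain it asymptotically with gradients alone. Without the p.s.d.\ requirement, the variance can be made exponentially small in the sample size whenever the output Jacobian has full row rank.
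\end{abstract}

\section{Introduction}

Natural gradient methods and Laplace approximations use the Fisher information as a metric on the weights of a neural network. An estimate of a metric should be positive semidefinite. It should also be unbiased, because such estimates are averaged over inputs and iterations, and averaging does not remove bias. This paper computes the cost of asking for both.

Let $p(y\mid\theta)$ be a statistical model with $\theta\in\R^d$. We write $\ell=\log p(y\mid\theta)$ for the log-likelihood, $s=\partial\ell/\partial\theta$ for the score, and $H=-\partial^2\ell/\partial\theta\partial\theta^\T$. The FIM is $\fim=\E(ss^\T)=\E(H)$. From i.i.d.\ samples $y_1,\dots,y_N\sim p(y\mid\theta)$ one obtains the unbiased estimators
\begin{equation}\label{eq:two}
\est1=\frac1N\sum_{i=1}^N s_is_i^\T
\qquad\text{and}\qquad
\est2=\frac1N\sum_{i=1}^N H_i .
\end{equation}
Both are universal, in that the same rule works for every model. \citet{varfim} derived their covariance tensors for deep networks, and the variance of their convex combinations. All of these variances are of order $1/N$, and neither estimator is always the better one. They also observed that $\est2$ can have negative eigenvalues, and bounded the probability and the size of this defect.

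There is much room for other estimators. The score has mean zero, and so does $ss^\T-H$. Each higher derivative supplies further mean-zero quantities through the Bartlett identities $\E(\partial^\alpha p/p)=0$. One could use all of these as control variates, learn their coefficients from the sample, and choose the sample size adaptively. Can some such rule gain the accuracy that the Hessian offers and still remain p.s.d.?

We show that it cannot. The only first-order improvement of $\est1$ that is compatible with positivity is to subtract a baseline vector from the score. Our contributions are as follows.
\begin{itemize}
\item We define a general class of derivative estimators, and show that one extra output unit can reweight the labels of a network without changing their log-likelihood derivatives (\cref{sec:setting}).
\item We bound from below the covariance tensor of every unbiased p.s.d.\ derivative estimator, at every network and sample size, and construct an estimator that attains the resulting variance bound asymptotically (\cref{sec:least}). For a ten-class classifier, with error measured in the Fisher metric at full rank, no such estimator improves on $\est1$ by more than $20\%$.
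\item We show that indefinite estimators can have exponentially small variance. We also find how much bias, and how strong a prior bound on the derivatives, a p.s.d.\ estimator needs in order to escape the lower bound (\cref{sec:relax}).
\end{itemize}
Earlier work is covered in \cref{sec:related}, and \cref{sec:con} closes the paper. All proofs are in the appendix.

\section{Derivative Estimators for Feed-forward Networks}\label{sec:setting}

As in \citet{varfim}, we fix the input and consider an exponential family output,
\begin{equation}\label{eq:model}
p(y\mid\vartheta)=\exp\big(t(y)^\T h(\vartheta)-F(h(\vartheta))\big),
\qquad F(h)=\log\int_{\cY} e^{t(y)^\T h}\,\nu(\mathrm dy).
\end{equation}
The FIM is wanted at a fixed point $\vartheta=\theta$. We assume that $h$ is smooth near $\theta$ and that $h(\theta)$ is interior to the natural parameter space. All derivatives of $\ell$ then have finite moments of all orders. Throughout, $\cP$ is any one of the following three collections of models.
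\begin{enumerate}
\item[(i)] All models of the form \eqref{eq:model}. Here $\theta$ may be the full weight vector of a network, or any block of it.
\item[(ii)] All networks $h(\vartheta)=W'\sigma(Wa(\vartheta)+w)+w'$ on top of one fixed smooth feature map $a$, with arbitrary widths, weights $W,W',w,w'$ and output family $(t,\nu)$. The activation $\sigma$ is fixed, smooth and not a polynomial (for example softplus or tanh). Thus $\theta$ is any block of weights below the last two layers.
\item[(iii)] The networks in (ii) with softmax output and any finite number of classes.
\end{enumerate}

Fix any order $k\ge1$, and let $X(y)=(\partial^\alpha\log p(y\mid\theta))_{1\le|\alpha|\le k}$ list the partial derivatives up to that order. A \emph{derivative estimator} receives an independent random seed and reads $X(y_1),X(y_2),\dots$ for i.i.d.\ samples $y_i\sim p(y\mid\theta)$. It halts at an almost surely finite stopping time $T\ge1$, and returns a symmetric $d\times d$ matrix $\Phi$ that is a measurable function of what it has seen. It is \emph{unbiased on $\cP$} if $\E\Phi=\fim$ at every model of $\cP$. It is \emph{p.s.d.\ on $\cP$} if $\Phi\succeq0$ almost surely at every model of $\cP$.

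The estimators in \cref{eq:two}, their combinations and their control-variate corrections are derivative estimators. Computation is unrestricted. The rule may depend on the feature map, and it may be tuned to one particular network. Like $\est1$ and $\est2$, however, it is not given the labels or the table of output probabilities.

Our lower bounds rest on the following closure property.

\begin{lemma}\label{lem:hidden}
Let $p\in\cP$, and let $P$ be the law of $y$ at $\theta$. Let $q:\cY\to[\frac12,\frac32]$ satisfy $\E_Pq=1$, and let $0<\varepsilon<1$. Then there is a model $p'\in\cP$ with one additional outcome $*$ such that the law of $y$ at $\theta$ is $(1-\varepsilon)qP+\varepsilon\delta_*$, and $X(y)$ is the same in $p$ and $p'$ for every $y\in\cY$.
\end{lemma}

The new outcome is rarely sampled, but its derivatives restore all the Bartlett identities that the reweighting by $q$ breaks.

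\section{The Least Variance of P.S.D.\ Estimators}\label{sec:least}

From now on, expectations refer to a given model $p\in\cP$ with $\fim\ne0$. We write $\cS$ for the range of $\fim$, $r=\dim\cS$ for its rank, and $\rho=\tr\fim/\lambda_{\max}(\fim)$ for its effective rank.

\subsection{A Lower Bound on the Covariance Tensor}

For random symmetric matrices, $\cov(\Phi)\succeq\cov(\Psi)$ means that $\var(\tr M\Phi)\ge\var(\tr M\Psi)$ for every matrix $M$.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a derivative estimator that is unbiased and p.s.d.\ on $\cP$. At every $p\in\cP$ where $N=\E T$ and $\E\|\Phi\|_F^2$ are finite, there is a vector $g\in\R^d$ such that
\[
\cov(\Phi)\ \succeq\ \frac1N\,\cov\big((s-g)(s-g)^\T\big).
\]
\end{theorem}

The right-hand side does not involve the Hessian or any higher derivative. For $g=0$, it is the covariance tensor of $\est1$ in \citet[Theorem 4]{varfim}.

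\begin{remark}
If the third moments of $s$ vanish, then $ss^\T$ and $gs^\T+sg^\T$ are uncorrelated, and hence $\cov(\Phi)\succeq\frac1N\cov(ss^\T)$. This covers every regression network with Gaussian output of fixed covariance. At such networks, $\est1$ is exactly optimal for every $N$ and for every linear functional of the FIM.
\end{remark}

\subsection{The Optimal Constant in Closed Form}

Define
\[
V_1=\E\|ss^\T-\fim\|_F^2,\qquad
m=\E\big(\|s\|_2^2\,s\big),\qquad
V_+=V_1-2\,m^\T\big((\tr\fim)\,\Id+\fim\big)^{-1}m .
\]
The total variance of $\est1$ is $V_1/N$, and the vector $m$ measures the skewness of the score.

\begin{theorem}\label{thm:closed}
Let $\Phi$ be a derivative estimator that is unbiased and p.s.d.\ on $\cP$. At every $p\in\cP$ with $N=\E T<\infty$,
\[
\E\|\Phi-\fim\|_F^2\ \ge\ \frac{V_+}{N}\ \ge\ \frac{\rho-1}{\rho+1}\cdot\frac{V_1}{N}.
\]
For any fixed matrix $A$ with $A\fim A^\T\neq0$, the same inequalities hold for $\E\|A(\Phi-\fim)A^\T\|_F^2$, with the constants $V_1^A,V_+^A,\rho^A$ computed from $As$ in place of $s$.
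\end{theorem}

We call $A\in\R^{r\times d}$ a \emph{whitening} if $A\fim A^\T=\Id$. This choice measures error in the Fisher metric, and gives $\rho^A=r$. We say that a model has \emph{full rank} if $r$ equals the rank of $\cov(t(y))$. This holds whenever the Jacobian $\partial h/\partial\theta$ has full row rank.

\begin{remark}\label{rem:softmax}
Consider a full-rank softmax network with class probabilities $p_1,\dots,p_C$, and put $\chi=\sum_a1/p_a-C^2$. For a whitening $A$,
\[
V_1^A=(C-1)(C-2)+\chi,\qquad V_+^A=(C-1)(C-2)+\Big(1-\frac2C\Big)\chi .
\]
At most a fraction $2/C$ of the variance of $\est1$ can be removed. As one class becomes rare, $V_+^A/V_1^A$ tends to $1-2/C=(r-1)/(r+1)$, so the factor in \cref{thm:closed} is sharp.
\end{remark}

\subsection{Attaining the Bound}

A baseline $g$ adds $gg^\T$ to the mean of the outer product, and this has to be subtracted again. To stay p.s.d., we subtract it from the matrix accumulated so far. Let
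\[
\hat g_n=\Big(\sum_{i<n}\big(\|s_i\|_2^2\,\Id+s_is_i^\T\big)\Big)^{-1}\sum_{i<n}\|s_i\|_2^2\,s_i ,
\]
with $\hat g_n=0$ until a nonzero score has been seen. Start from $S_0=0$. Put $g_n=\hat g_n$ if $\hat g_n\hat g_n^\T\preceq S_{n-1}$, and $g_n=0$ otherwise. Then set
\begin{equation}\label{eq:plus}
S_n=\big(S_{n-1}-g_ng_n^\T\big)+(s_n-g_n)(s_n-g_n)^\T,\qquad \est+=S_N/N .
\end{equation}

\begin{theorem}\label{thm:attain}
For every $N$, the estimator $\est+$ is unbiased and p.s.d.\ on $\cP$. At every $p\in\cP$,
\[
\lim_{N\to\infty}N\,\E\|\est+-\fim\|_F^2=V_+ .
\]
\end{theorem}

Thus a single estimator, which uses only gradients, reaches the optimal constant at all networks.

\section{Effect of Relaxing the Constraints}\label{sec:relax}

We now relax the requirements one at a time. In this section, all estimators are derivative estimators with a fixed sample size $N$.

\subsection{Indefinite Estimators}

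Fit an affine function of $s_i$ to $H_i$ by least squares over $i<N$, and let $\hat\Lambda$ be the minimum-norm slope. It is a linear map from vectors to symmetric matrices. Replace it by zero if its operator norm (from $\|\cdot\|_2$ to $\|\cdot\|_F$) exceeds $N$. Define
\[
\est3=H_N-\hat\Lambda[s_N].
\]

\begin{theorem}\label{thm:signed}
The estimator $\est3$ is unbiased on $\cP$. At every full-rank model there is a constant $c>0$ such that, for all large $N$,
\[
\Pr(\est3\ne\fim)\le e^{-cN}\qquad\text{and}\qquad\E\|\est3-\fim\|_F^2\le e^{-cN}.
\]
If in addition $s$ has a density on $\cS$, then $\est3=\fim$ almost surely for all large $N$.
\end{theorem}

Since $V_+>0$ whenever $r\ge2$, positivity costs an exponentially large factor at these networks. There, the convergence rate $N^{-1/2}$ in \citet[Lemma 12]{varfim} is not a limit of the data. In root mean square, it is a limit of estimators that are unbiased and p.s.d.\ on the whole collection.

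\subsection{Biased Estimators}

Projecting $\est3$ onto the p.s.d.\ cone preserves its accuracy but introduces bias. We say that $\Phi$ has \emph{relative bias at most $\delta$} if $(1-\delta)\fim\preceq\E\Phi\preceq(1+\delta)\fim$ at every model of $\cP$. The critical amount of bias is $N^{-1/2}$.

\begin{theorem}\label{thm:bias}
Let $\delta_N\in[0,1]$. Consider sequences of $N$-sample estimators $\Phi_N$ that are p.s.d.\ on $\cP$ and have relative bias at most $\delta_N$.
\begin{enumerate}
\item[(a)] If $\sqrt N\delta_N\to0$, every such sequence has $\liminf_N N\,\E\|\Phi_N-\fim\|_F^2\ge V_+$ at every $p\in\cP$.
\item[(b)] If $\sqrt N\delta_N\to\infty$, some such sequence has $N\,\E\|\Phi_N-\fim\|_F^2\to0$ at every full-rank model.
\end{enumerate}
\end{theorem}

\subsection{Bounded Derivatives and the Negative Spectrum}

The new outcome in Lemma~\ref{lem:hidden} has large derivatives. One might therefore hope to escape the bound by controlling the derivatives of the network. Fix $j\ge1$ and let $b(y)=(\partial^\alpha p(y\mid\theta)/p(y\mid\theta))_{1\le|\alpha|\le j}$. Let $\cP_B$ consist of the models in $\cP$ with $\|b\|_2\le B$ almost surely, and put $\beta^2=\lambda_{\max}(\cov(b))$. For $j=1$, the constraint is the gradient bound $\|s\|_2\le B$, and $\beta^2=\lambda_{\max}(\fim)$.

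\begin{theorem}\label{thm:bounded}
Let $p\in\cP_B$ have rank $r\ge2$, and let $A$ be a whitening at $p$.
\begin{enumerate}
\item[(a)] Let $\kappa\ge0$. If an $N$-sample estimator $\Phi$ is unbiased and satisfies $A\Phi A^\T\succeq-\kappa\,\Id$ on $\cP_B$, then at $p$,
\[
\E\|A(\Phi-\fim)A^\T\|_F^2\ \ge\ \max\Big\{0,\ 1-\frac{2N(1+\kappa)\beta}{B}\Big\}^2\cdot\frac{V_+^A}{N}.
\]
\item[(b)] If $p$ is a full-rank softmax network, then some $N$-sample estimator that is unbiased and p.s.d.\ on $\cP_B$ has $\E\|\Phi-\fim\|_F^2\le c_p(1+B)/N^2$ at $p$. The constant $c_p$ depends only on $p$.
\end{enumerate}
\end{theorem}

At a fixed full-rank softmax network, a known bound $B$ therefore starts to help a p.s.d.\ estimator when $N$ is of order $B$, and not earlier.

\begin{remark}
\citet[Theorem 11]{varfim} bound the negative spectrum of $\est2$ by a quantity that is linear in the second derivatives. In our notation, $\est2=\est1-\frac1N\sum_i\partial^2p(y_i)/p(y_i)\succeq-\sqrt2B\,\Id$ on $\cP_B$ when $j=2$. Linear growth is necessary in order to beat $V_+^A$. Indeed, suppose that $\Phi$ is unbiased on $\cP$ and that $\lambda_{\min}(\Phi)\ge-o(B)$ on $\cP_B$ as $B\to\infty$. Then part (a) gives the full bound $V_+^A/N$ at every softmax network of rank at least two.
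\end{remark}

\section{Related Work}\label{sec:related}

\citet{spall} compared $\est1$ and $\est2$ for a scalar parameter, and \citet{varfim} treated deep networks. \citet{diag} then gave upper and lower bounds for the variances of the diagonal entries. These results describe particular estimators, whereas \cref{thm:main} applies to all unbiased p.s.d.\ rules built from the same data. \citet{sun} proposed an unbiased p.s.d.\ estimator of Hutchinson type whose diagonal entries have bounded relative variance. It backpropagates a random combination of all class log-likelihoods, weighted using the class probabilities, and so it is not a derivative estimator. Our bound shows that some such additional access is needed to improve substantially on $\est1$ when $\rho$ is large. \citet{cost} bound the worst-case sample complexity of damped natural gradient estimation to within a logarithmic factor, also using a rare outcome. Our bound instead holds at each individual network and has the exact constant.

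The efficiency bound for a mean under moment constraints is classical \citep{levit,chamberlain}. It is the variance left after regression on all the constraints. For the FIM and the Bartlett identities, that bound is zero at every full-rank network, so it cannot detect the cost of positivity. The estimator $\est3$ is a sample-split form of the usual regression on control variates \citep{portier}, and the test in \cref{thm:bias}(b) is in the spirit of Hodges' estimator. Choosing coefficients from past samples, as in \cref{eq:plus}, is standard for adaptive control variates \citep{kim}. \citet{maurais} note that control variates can destroy the definiteness of covariance estimates, and avoid this by working with matrix logarithms.

The conflict between positivity and unbiasedness was studied for variance components by \citet{pukelsheim}. Closest in technique are \citet{jacob}. They show that no nonconstant nonnegative function of an unrestricted real mean has a nonnegative unbiased estimator. We borrow their device of an atom with vanishing mass and diverging location. In our problem p.s.d.\ unbiased estimators do exist, and we use the device one direction at a time to identify their first-order terms. The step from first-order terms to variance is the sequential information inequality of \citet{wolfowitz}. The inequality between skewness and kurtosis in the proof of \cref{thm:closed} is that of \citet{mori}, and the derivative matching in Lemma~\ref{lem:hidden} follows the idea of \citet{leshno}.

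\section{Conclusion}\label{sec:con}

Among unbiased p.s.d.\ derivative estimators of the FIM, the least variance at a network is $(V_++o(1))/N$. It is reached with gradients and a baseline, and it is at least $(\rho-1)/(\rho+1)$ times the variance of the plain outer product. Higher derivatives do not lower this constant, although Hessians give exponentially small error at full-rank networks once indefinite estimates are allowed. The lower bound is attained at every sample size when $m=0$. For $m\neq0$ we have proved attainment only in the limit, and the exact optimum for a given $N$ remains open.

\appendix
\section{Proofs}

We use two standard facts about \cref{eq:model}. The Bartlett identities hold to all orders, and the support of $s$ spans $\cS$.

\subsection{Proof of Lemma~\ref{lem:hidden}}

Put $Z(h)=\int e^{t^\T h}\,\mathrm d\nu$ and $Z_q(h)=\int e^{t^\T h}q\,\mathrm d\nu$. Both are smooth near $h(\theta)$, and they agree at $h(\theta)$ because $\E_Pq=1$. Hence
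\[
F_*(h)=\log\big(Z(h)-(1-\varepsilon)Z_q(h)\big)
\]
is well defined and smooth near $h(\theta)$. Let $h_*(\vartheta)$ be any smooth function that agrees with $F_*(h(\vartheta))$ to order $k$ at $\theta$.

Define $p'$ by the base measure $(1-\varepsilon)q\nu+\delta_*$, the natural parameter $(h,h_*)$, and the statistic $t'(y)=(t(y),0)$ for $y\in\cY$ and $t'(*)=(0,1)$. Its partition function is $(1-\varepsilon)Z_q(h)+e^{h_*}$, which agrees with $Z(h)$ to order $k$ at $\theta$. So for $y\in\cY$ the two log-densities agree to order $k$ at $\theta$. This gives both the stated law and the equality of $X(y)$, and settles collection (i).

In collection (ii), $F_*(h)$ is a smooth function of the features $a$ near $a_0=a(\theta)$. We claim that a finite linear combination of units $\sigma(v^\T(a-a_0)+z)$ can have any prescribed derivatives of orders $0,\dots,k$ at $a_0$. Otherwise some nonzero functional $\sum_{|\alpha|\le k}c_\alpha\partial^\alpha|_{a_0}$ annihilates every unit. That is,
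\[
\sum_{|\alpha|\le k}c_\alpha v^\alpha\sigma^{(|\alpha|)}(z)=0\qquad\text{for all }v,z.
\]
Comparing coefficients in $v$ gives $c_\alpha\sigma^{(|\alpha|)}\equiv0$. As $\sigma$ is not a polynomial, every $c_\alpha$ vanishes, which is a contradiction. Hence $h_*$ can be realized by new units in the last hidden layer that feed only the new output.

In collection (iii), we also absorb $\log((1-\varepsilon)q(y))$ into the bias of class $y$. This gives a softmax network, and it changes neither the law of $y$ nor any derivative of positive order. \qed

\subsection{Proof of \cref{thm:main}}

\paragraph{Step 1: the first-order term.}
Let $L_0^2$ be the space of centered square-integrable functions of $y$ under $P$. For $f\in L_0^2$, put $\Sigma_f=\sum_{i\le T}f(y_i)$. Wald's identities give $\E\Sigma_f=0$ and $\E(\Sigma_f\Sigma_{f'})=N\E(ff')$. By the Riesz representation theorem, there is a symmetric matrix $\psi$ with entries in $L^2_0$ such that
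\begin{equation}\label{eq:riesz}
\E(\Phi\,\Sigma_f)=\E(\psi f)\qquad\text{for all }f\in L_0^2 .
\end{equation}
The entries of $\Phi-\fim-\Sigma_\psi/N$ are then orthogonal to every $\Sigma_f$. Therefore
\begin{equation}\label{eq:proj}
\cov(\Phi)\succeq\cov(\Sigma_\psi/N)=\frac1N\cov(\psi).
\end{equation}
Put $R=\psi-(ss^\T-\fim)$. It remains to show that $R=-gs^\T-sg^\T$ for some $g$.

\paragraph{Step 2: a one-sided inequality.}
Fix $u\in\R^d$ and a bounded $f\in L_0^2$ with $\E(f\,u^\T s)=0$. Let $q=1+\tau f$, where $\tau>0$ and $\tau\|f\|_\infty\le\frac12$. Take $p'$ from Lemma~\ref{lem:hidden}. The score has mean zero under $p'$, and $\E(q\,u^\T s)=0$. Hence $u^\T s(*)=0$, and the FIM $\fim'$ of $p'$ satisfies
\[
u^\T\fim'u=(1-\varepsilon)\,\E\big(q\,(u^\T s)^2\big).
\]
Let $\phi=u^\T\Phi u$ and $Q_n=\prod_{i\le n}q(y_i)$. On a run that does not contain $*$, the estimator behaves identically in the two models. All other runs contribute nonnegatively to $\E_{p'}\phi$. Splitting according to the value of $T$, we get
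\begin{equation}\label{eq:drop}
\E\big(\phi\,(1-\varepsilon)^TQ_T\big)\le\E_{p'}\phi .
\end{equation}
By unbiasedness, the right-hand side is $u^\T\fim'u$. Letting $\varepsilon\downarrow0$, monotone convergence gives
\begin{equation}\label{eq:onesided}
\E(\phi\,Q_T)\le u^\T\fim u+\tau\,\E\big(f\,(u^\T s)^2\big).
\end{equation}

\paragraph{Step 3: differentiation at $\tau=0$.}
Let $\xi_\tau=2(\sqrt{Q_T}-1)/\tau$. Then $Q_T\ge1+\tau\xi_\tau$. Since $\phi\ge0$ and $\E\phi=u^\T\fim u$, \cref{eq:onesided} implies
\[
\E(\phi\,\xi_\tau)\le\E\big(f\,(u^\T s)^2\big).
\]
As $\tau\downarrow0$, we have $\xi_\tau\to\Sigma_f$ almost surely. Moreover $\E Q_T\le1$, because $Q_n$ is a nonnegative martingale. We use Wald's identity together with the inequalities $2\sqrt x\ge2+\log x$ for $x>0$ and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. They give
\[
\E\big(\sqrt{Q_T}-1\big)^2\le2-2\,\E\sqrt{Q_T}\le-\E\log Q_T=-N\,\E\log(1+\tau f)\le N\tau^2\,\E f^2 .
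\]
So $\xi_\tau$ is bounded in $L^2$, and therefore converges weakly in $L^2$ to $\Sigma_f$. By \cref{eq:riesz}, we obtain $\E(f\,u^\T Ru)\le0$. Replacing $f$ by $-f$ gives equality.

The bounded functions are dense in $L^2(P)$. Hence they are also dense in the orthogonal complement of $\{1,u^\T s\}$, which has finite codimension. As $u^\T Ru$ is centered, we conclude that for each $u$ there is a number $\gamma(u)$ with
\begin{equation}\label{eq:direction}
u^\T Ru=\gamma(u)\,u^\T s\qquad\text{almost surely.}
\end{equation}

\paragraph{Step 4: combining the directions.}
By polarization, \cref{eq:direction} shows that $R=G[s]$ almost surely, for a linear map $G$ from $\cS$ to the symmetric matrices. Two linear forms that agree almost surely at $s$ agree on $\cS$. Thus
\[
u^\T G[v]u=\gamma(u)\,u^\T v\qquad\text{for all }u\in\R^d,\ v\in\cS.
\]
Fix a nonzero $v_0\in\cS$. The quadratic form $u\mapsto u^\T G[v_0]u$ vanishes on the hyperplane $v_0^\perp$, so it equals $-2(u^\T g)(u^\T v_0)$ for some $g\in\R^d$. Hence $\gamma(u)=-2u^\T g$ off this hyperplane. It follows that $u^\T G[v]u=-2(u^\T g)(u^\T v)$ for a dense set of $u$, and by continuity for all $u$. So $R=-gs^\T-sg^\T$. Now $\psi$ differs from $(s-g)(s-g)^\T$ by a constant matrix, and \cref{eq:proj} proves the theorem. \qed

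\subsection{Proof of \cref{thm:closed} and Remark~\ref{rem:softmax}}

Let $K=(\tr\fim)\,\Id+\fim$. Summing the variances of all entries in \cref{thm:main} gives $N\E\|\Phi-\fim\|_F^2\ge V(g)$, where
\begin{equation}\label{eq:Vg}
V(g)=\E\|ss^\T-\fim-gs^\T-sg^\T\|_F^2=V_1-4g^\T m+2g^\T Kg .
\end{equation}
The minimum of $V$ is $V_+$, attained at $g^\star=K^{-1}m$.

Let $\fim^\dagger$ be the pseudoinverse of $\fim$. We have $m\in\cS$, and each eigenvalue $\lambda$ of $\fim$ satisfies $\tr\fim+\lambda\ge(\rho+1)\lambda$. So $m^\T K^{-1}m\le m^\T\fim^\dagger m/(\rho+1)$. Next, $v^\T m=\cov(\|s\|_2^2,v^\T s)$ for every $v$. The Cauchy--Schwarz inequality with $v=\fim^\dagger m$ gives
\begin{equation}\label{eq:skew}
m^\T\fim^\dagger m\le\var\big(\|s\|_2^2\big)=V_1-\big((\tr\fim)^2-\|\fim\|_F^2\big)\le V_1 .
\end{equation}
Hence $V_+\ge V_1-2V_1/(\rho+1)$. For a general $A$, we apply \cref{thm:main} to the entries of $A\Phi A^\T$ and repeat the calculation with $As$ and $Ag$.

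In Remark~\ref{rem:softmax} we have $r=C-1$. The constant $1$ and the coordinates of $As$ form an orthonormal basis of $L^2(P)$. Therefore $1+\|As(a)\|_2^2=1/p_a$ for each class $a$, and $\var(\|As\|_2^2)=\chi$. By Parseval's identity, the first inequality in \cref{eq:skew} is an equality for $As$. This gives $V_1^A=\chi+r^2-r$ and $V_+^A=V_1^A-2\chi/(r+1)$. \qed

\subsection{Proof of \cref{thm:attain}}

By induction, both terms of $S_n$ in \cref{eq:plus} are p.s.d. The vector $g_n$ depends only on earlier samples, and
\begin{equation}\label{eq:gbound}
\|g_n\|_2\le\|\hat g_n\|_2\le\frac{\sum_{i<n}\|s_i\|_2^3}{\sum_{i<n}\|s_i\|_2^2}\le\max_{i<n}\|s_i\|_2 ,
\end{equation}
with the convention $0/0=0$. Hence the matrices $S_n-S_{n-1}-\fim=s_ns_n^\T-\fim-g_ns_n^\T-s_ng_n^\T$ are square-integrable martingale differences. This proves unbiasedness. It also shows, with $V$ as in \cref{eq:Vg}, that
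\begin{equation}\label{eq:cesaro}
N\,\E\|\est+-\fim\|_F^2=\frac1N\sum_{n\le N}\E V(g_n).
\end{equation}

We claim that $\sup_n\E\|g_n\|_2^4<\infty$. Consider the event $\sum_{i<n}\|s_i\|_2^2\ge(n-1)\tr\fim/2$. By \cref{eq:gbound} and Jensen's inequality, $\|g_n\|_2^4\le\sum_{i<n}\|s_i\|_2^6/\sum_{i<n}\|s_i\|_2^2$. So this event contributes at most $2\E\|s\|_2^6/\tr\fim$ to the expectation. Its complement has exponentially small probability by Chernoff's bound, and on the complement $\|g_n\|_2^4\le(n\tr\fim)^2$. The claim follows.

In particular, the martingale differences have bounded second moments, so $S_n/n\to\fim$ almost surely. Also $\hat g_n\to g^\star$ almost surely. The vectors $\hat g_n$ and the range of $S_n$ lie in $\cS$, where $\fim$ is positive definite. So $\hat g_n\hat g_n^\T\preceq S_{n-1}$ for all large $n$, and $g_n\to g^\star$ almost surely. The fourth-moment bound makes $V(g_n)$ uniformly integrable. Hence $\E V(g_n)\to V_+$, and \cref{eq:cesaro} completes the proof. \qed

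\subsection{Proof of \cref{thm:signed}}

The map $\hat\Lambda$ is bounded and independent of $s_N$, so $\E\est3=\E H=\fim$.

Write $J=\partial h/\partial\theta$ and $\tilde t=t(y)-\E t(y)$. Differentiating \cref{eq:model} gives
\[
s=J^\T\tilde t,\qquad H=\fim-\sum_a\tilde t_a\frac{\partial^2h_a}{\partial\theta\partial\theta^\T}.
\]
At a full-rank model, $J^\T$ is injective on the range of $\cov(t)$, which contains $\tilde t$ almost surely. So $\tilde t$ is a linear function of $s$. Therefore $H=\fim+\Lambda[s]$ almost surely, for a linear map $\Lambda$ that vanishes on $\cS^\perp$.

Suppose that $N\ge\|\Lambda\|$. If $s_1,\dots,s_{N-1}$ affinely span $\cS$, then $\hat\Lambda=\Lambda$ and $\est3=\fim$. When $s$ has a density on $\cS$, this happens almost surely once $N\ge r+2$.

In general, the support of $s$ affinely spans $\cS$, because $\E s=0$. Choose $r+1$ affinely independent points of the support. Choose balls around them that are small enough for any selection of one point per ball to be affinely independent. Each ball has probability at least some $\pi>0$. So the samples fail to span with probability at most $(r+1)(1-\pi)^{N-1}$. This event is independent of $s_N$, and $\|\est3-\fim\|_F\le2N\|s_N\|_2$ almost surely. Hence
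\[
\E\|\est3-\fim\|_F^2\le4N^2(r+1)(1-\pi)^{N-1}\tr\fim ,
\]
which proves the theorem. \qed

\subsection{Proof of \cref{thm:bias}}

(a) We may assume that the limit inferior is finite. Pass to a subsequence that attains it, along which $N\E\|\Phi_N-\fim\|_F^2\le c^2$ for some $c$. Define $\psi_N$ by \cref{eq:riesz}. The projection argument for \cref{eq:proj} does not use unbiasedness, so
\[
\E\|\psi_N\|_F^2\le N\,\E\|\Phi_N-\fim\|_F^2 .
\]
Along a further subsequence, $\psi_N$ converges weakly to some $\psi$.

Take $u$ and $f$ as in Step 2 above, with $\|u\|_2=1$ and $\E f^2=1$. Put $\tau=\zeta/\sqrt N$ for a fixed $\zeta\in(0,1]$, and let $\phi_N=u^\T\Phi_Nu$. For large $N$, \cref{eq:drop} with $\varepsilon\downarrow0$ gives
\[
\E(\phi_NQ_N)\le(1+\delta_N)\Big(u^\T\fim u+\tau\,\E\big(f\,(u^\T s)^2\big)\Big).
\]
Expand $Q_N=1+\tau\Sigma_f+\Delta$. The three terms are orthogonal, so $\E\Delta=0$ and $\E\Delta^2=(1+\tau^2)^N-1-\zeta^2\le\zeta^4$. Since $\var(\phi_N)\le c^2/N$, it follows that
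\[
\E(\phi_NQ_N)\ge(1-\delta_N)\,u^\T\fim u+\tau\,\E(f\,u^\T\psi_Nu)-c\zeta^2/\sqrt N .
\]
Compare the two bounds, divide by $\tau$, and let $N\to\infty$. This gives $\E(f\,u^\T\psi u)\le\E(f\,(u^\T s)^2)+c\zeta$. Now let $\zeta\downarrow0$. The end of Step 3 and Step 4 apply to $\psi$, and show that $\E\|\psi\|_F^2=V(g)\ge V_+$ for some $g$. Weak lower semicontinuity of the norm proves (a).

(b) Let $\Phi_N=\est3$ if $(1-\delta_N)\est1\preceq\est3\preceq(1+\delta_N)\est1$, and $\Phi_N=\est1$ otherwise. Then $\Phi_N$ always lies between $(1-\delta_N)\est1$ and $(1+\delta_N)\est1$. So it is p.s.d.\ and has relative bias at most $\delta_N$.

At a full-rank model, $\est3=\fim$ with probability tending to one. The difference $\est1-\fim$ has range in $\cS$, and $\E\|\est1-\fim\|_F^4=O(N^{-2})$. As $\sqrt N\delta_N\to\infty$, the probability $\pi_N$ that the test fails tends to zero. Hence
\[
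\E\|\Phi_N-\fim\|_F^2\le\E\|\est3-\fim\|_F^2+\big(\pi_N\,\E\|\est1-\fim\|_F^4\big)^{1/2}=o(1/N),
\]
which proves (b). \qed

\subsection{Proof of \cref{thm:bounded}}

(a) We may assume that $k\ge j$ and that $\Phi$ has finite variance at $p$. To lighten the notation, we write $s$ and $\Phi$ for $As$ and $A\Phi A^\T$, so that $\E(ss^\T)=\Id$ on $\R^r$. The vector $b$ keeps its original meaning. Define $\psi$ and $R$ as in Step 1 above, and put $\eta=N(1+\kappa)\beta/B$.

Take $u$ and $f$ as in Step 2, with $\|u\|_2=1$ and $\E f^2=1$. Apply Lemma~\ref{lem:hidden} with $q=1+\tau f$ and $\varepsilon=\tau\beta/B$. The vector $b$ is a function of $X$, and it has mean zero in both models. Therefore
\[
\|b(*)\|_2=\frac{(1-\varepsilon)\tau}{\varepsilon}\,\|\E(fb)\|_2\le B ,
\]
and $p'\in\cP_B$. Applying \cref{eq:drop} to $\phi=u^\T\Phi u+\kappa\ge0$ gives, for all small $\tau>0$,
\[
(1-\tau\beta/B)^N\,\E(\phi\,Q_N)\le1+\kappa+\tau\,\E\big(f\,(u^\T s)^2\big).
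\]
Both sides are polynomials in $\tau$, and they agree at $\tau=0$. Comparing their derivatives there gives $\E(f\,u^\T Ru)\le\eta$. By density, the distance from $u^\T Ru$ to the line spanned by $u^\T s$ is at most $\eta$. That is,
\begin{equation}\label{eq:approx}
\E(u^\T Ru)^2-\big(\E(u^\T Ru\cdot u^\T s)\big)^2\le\eta^2\qquad\text{for all unit vectors }u.
\end{equation}

We need a stable form of Step 4. Choose $g$ to minimize $\E\|R'\|_F^2$, where $R'=R+gs^\T+sg^\T$. The normal equations give $\E(R's)=0$. \Cref{eq:approx} holds for $R'$ too, since $u^\T(R'-R)u$ is a multiple of $u^\T s$. Let $G_{abc}=\E(R'_{ab}s_c)$ and $v=\E((\tr R')\,s)$. By Bessel's inequality,
\[
\|G\|_F^2\le\E\|R'\|_F^2,\qquad\|v\|_2^2\le\E(\tr R')^2 .
\]
The symmetrization $\bar G$ of $G$ has $\|\bar G\|_F\le\|G\|_F$. Because $\E(R's)=0$, it also has $\sum_a\bar G_{aac}=v_c/3$.

For a standard Gaussian vector $z\in\R^r$, Wick's formula gives
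\[
\E_z(z^\T R'z)^2=2\|R'\|_F^2+(\tr R')^2,\qquad
\E_z\Big(\sum_{a,b,c}G_{abc}z_az_bz_c\Big)^2=6\|\bar G\|_F^2+\|v\|_2^2 .
\]
Moreover $\E\|z\|_2^4=r(r+2)$ and $\E\|z\|_2^6=r(r+2)(r+4)$. Averaging \cref{eq:approx} over the unit sphere and using $r\ge2$, we get
\[
r(r+2)\,\eta^2\ \ge\ 2\,\E\|R'\|_F^2+\E(\tr R')^2-\frac{6\|\bar G\|_F^2+\|v\|_2^2}{r+4}\ \ge\ \E\|R'\|_F^2 .
\]
By \cref{eq:skew}, $V_+^A\ge V_1^A-\var(\|s\|_2^2)=r(r-1)\ge r(r+2)/4$. So $\E\|R'\|_F^2\le4\eta^2V_+^A$. Finally $\psi=(ss^\T-\Id-gs^\T-sg^\T)+R'$, and the triangle inequality gives
\[
\big(\E\|\psi\|_F^2\big)^{1/2}\ge(1-2\eta)\big(V_+^A\big)^{1/2}.
\]
Together with \cref{eq:proj}, this proves (a).

(b) We return to the original coordinates. At $p$, every centered function of $y$ is linear in $s$. So $ss^\T-\fim=G[s]$ for a linear map $G$ that vanishes on $\cS^\perp$. Let $\Pi$ be the orthogonal projector onto $\cS$, and choose $c>0$ such that $G[v]\preceq c\|v\|_2\Pi$ for all $v$. Keep $G$, $\Pi$ and $c$ fixed, and define $S_0=0$ and
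\[
S_n=S_{n-1}+s_ns_n^\T-\mathbf 1\{S_{n-1}\succeq cB\,\Pi\}\,G[s_n],\qquad\Phi=S_N/N .
\]
At every model of $\cP_B$ we have $\E s_n=0$ and $\|s_n\|_2\le B$. So $\Phi$ is unbiased and p.s.d.\ on $\cP_B$.

At $p$, let $n_0$ be the first $n$ with $S_n\succeq cB\,\Pi$. Every later increment equals $\fim$ exactly. By Wald's identity, $\E\|\Phi-\fim\|_F^2\le V_1\E n_0/N^2$. Let $\lambda$ be the smallest positive eigenvalue of $\fim$. Up to time $n_0$, each stretch of samples that contains all classes adds at least $\sum_as(a)s(a)^\T\succeq\fim\succeq\lambda\Pi$ to $S_n$. The expected time to see all classes is at most $\sum_a1/p_a$. Hence $\E n_0\le\lceil cB/\lambda\rceil\sum_a1/p_a$, which proves (b). \qed

\begin{thebibliography}{99}

\bibitem[Bhattacharjee et~al.(2026)]{cost}
S.~S. Bhattacharjee, D.~Campbell, and R.~Shome.
The cost of useful natural gradient updates.
arXiv:2609.33499, 2026.

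\bibitem[Chamberlain(1987)]{chamberlain}
G.~Chamberlain.
Asymptotic efficiency in estimation with conditional moment restrictions.
\emph{Journal of Econometrics}, 34(3):305--334, 1987.

\bibitem[Guo and Spall(2019)]{spall}
S.~Guo and J.~C. Spall.
Relative accuracy of two methods for approximating observed Fisher information.
In \emph{Data-Driven Modeling, Filtering and Control: Methods and Applications}, pages 189--211. IET Press, 2019.

\bibitem[Jacob and Thiery(2015)]{jacob}
P.~E. Jacob and A.~H. Thiery.
On nonnegative unbiased estimators.
\emph{The Annals of Statistics}, 43(2):769--784, 2015.

\bibitem[Kim and Henderson(2007)]{kim}
S.~Kim and S.~G. Henderson.
Adaptive control variates for finite-horizon simulation.
\emph{Mathematics of Operations Research}, 32(3):508--527, 2007.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
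\emph{Neural Networks}, 6(6):861--867, 1993.

\bibitem[Levit(1975)]{levit}
B.~Y. Levit.
Conditional estimation of linear functionals.
\emph{Problems of Information Transmission}, 11(4), 1975.

\bibitem[Maurais et~al.(2023)]{maurais}
A.~Maurais, T.~Alsup, B.~Peherstorfer, and Y.~Marzouk.
Multi-fidelity covariance estimation in the log-Euclidean geometry.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2301.13749.

\bibitem[M\'ori et~al.(1994)]{mori}
T.~F. M\'ori, V.~K. Rohatgi, and G.~J. Sz\'ekely.
On multivariate skewness and kurtosis.
\emph{Theory of Probability and Its Applications}, 38(3):547--551, 1994.

\bibitem[Portier and Segers(2019)]{portier}
F.~Portier and J.~Segers.
Monte Carlo integration with a growing number of control variates.
\emph{Journal of Applied Probability}, 56(4):1168--1186, 2019.

\bibitem[Pukelsheim(1981)]{pukelsheim}
F.~Pukelsheim.
On the existence of unbiased nonnegative estimates of variance covariance components.
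\emph{The Annals of Statistics}, 9(2):293--299, 1981.

\bibitem[Soen and Sun(2021)]{varfim}
A.~Soen and K.~Sun.
On the variance of the Fisher information for deep learning.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2107.04205.

\bibitem[Soen and Sun(2024)]{diag}
A.~Soen and K.~Sun.
Trade-offs of diagonal Fisher information matrix estimators.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2402.05379.

\bibitem[Sun(2025)]{sun}
K.~Sun.
Deterministic bounds and random estimates of metric tensors on neuromanifolds.
arXiv:2505.13614, 2025.

\bibitem[Wolfowitz(1947)]{wolfowitz}
J.~Wolfowitz.
The efficiency of sequential estimates and Wald's equation for sequential processes.
\emph{The Annals of Mathematical Statistics}, 18(2):215--230, 1947.

\end{thebibliography}
\end{document}
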